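# Reactive Navigation Among Partially Familiar Planar Obstacles: An Elementary Proof Under a Non-Grazing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the navigation theorem of Vasilopoulos, Pavlakos, Schmeckpeper, Daniilidis and Koditschek for a fully actuated robot, with one correction to its statement. The controller is unchanged, and unknown obstacles are convex, round and separated, as in the original. Every execution is unique, complete and collision free. Almost every execution reaches the goal, provided that the points where a newly activated vector field grazes a sensing boundary have zero length. An example shows that the theorem is false without a proviso of this kind. None is needed for almost every choice of separate detection ranges for the familiar obstacles. We also show that the companion theorem for differential drive robots fails when the linear gain exceeds four times the angular gain.

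## 1 Introduction

This paper reduces the correctness of the reactive planner of [1] to two monotonicity properties and a change of variables. The planner's deformation of space is increasing along rays. Near an undesired stationary point, the robot's bearing from the goal moves away from that of the point. The area formula then carries the exceptional set through the changes of mode.

### 1.1 Motivation and Prior Work

The planner of [1] recognizes polygonal obstacles online, deforms them into disks or into the outer wall, and pulls back a controller designed for convex obstacles. Its main guarantee is [1, Theorem 3], in the arXiv numbering. The proof draws on three bodies of work.

**Changes of Coordinates.** The deformation descends from the purging maps of Rimon and Koditschek [2], by way of [3]. In [1] it is shown to be a diffeomorphism by expanding gradients of nested R-functions [4], computing a determinant and a trace, and invoking Massey's injectivity theorem [5]. The sequel [6] replaces triangles by convex pieces and keeps the hybrid structure.

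**Reactive Navigation.** The controller for convex obstacles is due to Arslan and Koditschek [7]. From that work, [1] imports regularity, safety and the classification of undesired equilibria as nondegenerate saddles. A related controller is analyzed by linearization in [8]. An exceptional half-line behind an obstacle, which also arises below, appears in [9].

**Hybrid Transitions.** The modes are joined in [1] using the framework of [10] and multiple Lyapunov functions [11]. This gives stability. It does not show that a null set in a later mode is reached only from a null set of initial placements. That depends on the flux of the two vector fields through the switching curve, a quantity familiar from the study of volume in hybrid systems [12].

### 1.2 Summary of Contributions

We analyze the fully actuated controller from its defining formulas, using no result of [1] or [7]. The simplifications are as follows.

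1. Concavity of the R-conjunction makes each purging map increasing on rays, which gives bijectivity and nonsingularity together. The computation in [1] ends in the same radial sign condition. Here it needs no gradient expansions and no global inversion theorem.
2. A monotone polar angle, in the spirit of Chetaev's instability argument, shows that only one orbit tends to each undesired stationary point. This replaces linearization of the field and stable manifold theory, and makes [1, Assumption 4] unnecessary.
3. An induction over the modes replaces the hybrid systems theory.

We retain the Lyapunov inequality of [7] and the observation of [1] that the set of known obstacles only grows. Beyond calculus, convexity and basic measure theory, we use the Picard–Lindelöf theorem and the area formula.

The convergence assertion of [1, Theorem 3] is false as printed (Proposition 3). Theorem 1 proves it under a non-grazing condition, and proves the other assertions without that condition. We do not prove convergence for differential drive robots. The corresponding statement, [1, Theorem 4], is false for some of the gains it allows (Proposition 4).

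### 1.3 Organization of the Paper

Sections 2 and 3 fix the setting. Section 4 treats the diffeomorphism, and Section 5 treats the controller and states the main theorem. Section 6 gives the counterexamples and Section 7 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

A disk robot of radius $r$, with dynamics $\dot x=u$, is treated as a point among dilated obstacles.

| Symbol | Meaning |
|---|---|
| $\mathcal F_e$ | Enclosing freespace, a compact convex polygon |
| $\tilde P_i,\ P_i$ $(1\le i\le N)$ | Familiar polygon and its closed polygonal dilation |
| $\tilde C_j,\ C_j$ | Unknown compact convex obstacle and its dilation by $r$ |
| $\mathcal F$ | Freespace, $\operatorname{int}\mathcal F_e\setminus(\bigcup P_i\cup\bigcup C_j)$ |
| $x_d\in\mathcal F$ | Goal |
| $S_i$ | Sensing region $\{x:d(x,\tilde P_i)\le R\}$, for sensor range $R$ |
| $\Pi_K$ | Metric projection onto a closed convex set $K$ |

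**Assumption 1.** The finitely many $C_j$ lie in $\operatorname{int}\mathcal F_e$ and are disjoint from each other and from the $P_i$. Each familiar obstacle is sensed before contact: $P_i\subset\operatorname{int}S_i$.

The second sentence is implicit in [1]. The $P_i$ may overlap each other and $\partial\mathcal F_e$.

The control is undefined at polygon corners, so we work in the interior of each freespace, as in [1, Proposition 3], and Lipschitz continuity is understood locally. A *null* set has zero area. We write $a\times b=a_1b_2-a_2b_1$.

## 3 Navigational Representation of the Environment

### 3.1 Mapped Space

Let $I\subseteq\{1,\dots,N\}$ index the familiar obstacles discovered so far. The mapped space is

$$X^I=\operatorname{int}\mathcal F_e\setminus\Big(\bigcup_{i\in I}P_i\cup\bigcup_jC_j\Big).$$

### 3.2 Model Space

Components of $\bigcup_{i\in I}P_i$ that meet $\partial\mathcal F_e$ are removed. Every other component is replaced by a closed disk inside it. The resulting model space $M^I$ is $\operatorname{int}\mathcal F_e$ minus finitely many disjoint obstacles $O_j$, each a disk or an unknown obstacle. Section 4 gives a map $h^I:X^I\to M^I$, and the model goal is $y_d=h^I(x_d)$.

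Each $O_j$ is the dilation, by a positive radius, of a convex set $K_j$. This set is the center of the disk or the undilated unknown obstacle. Outside $K_j$ put

$$p_j=\Pi_{K_j},\qquad n_j(y)=\frac{y-p_j(y)}{|y-p_j(y)|}.$$

Both maps are locally Lipschitz and constant along outward normal rays.

Call $s\in\partial O_j$ a *stationary point* if $n_j(s)=(s-y_d)/|s-y_d|$. Since $y_d\notin O_j$, the point $p_j(s)$ then lies strictly between $y_d$ and $s$. The next condition is the roundness hypothesis [7, Assumption 2], which [1] imposes on the model obstacles.

**Assumption 2.** In every mode and at every stationary point $s\in\partial O_j$, the derivative $Dp_j(s)$ exists and

$$Dp_j(s)\prec\frac{|p_j(s)-y_d|}{|s-y_d|}\,\mathrm{Id}.$$

For the model disks this is automatic, because $p_j$ is constant.

## 4 The Diffeomorphism Between the Mapped and Model Spaces

### 4.1 Purging Transformations

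The construction of [1] triangulates each familiar component and processes one triangle $T=x_1x_2x_3$ at a time, leaves first. A step acts on the current open freespace $X$. It has a center $c$, convex sets $A\subset Q$, and a convex polygonal collar $\overline Q\supset Q$. There are two kinds of step.

- *Collapse onto the edge $x_1x_2$*, shared with the parent triangle or the wall. The center lies beyond this edge, on the extended median from $x_3$. We have $Q=\operatorname{conv}(T,c)$ and $A=\operatorname{conv}(x_1,x_2,c)$, and $cx_1$, $cx_2$ are edges of $\overline Q$. The deforming factor is $\nu(x)=\frac{(x_1-c)\cdot n}{(x-c)\cdot n}$, with $n$ normal to $x_1x_2$.
- *Collapse onto a disk.* Here $Q=T$, the set $A\subset\operatorname{int}T$ is a closed disk with center $c$ and radius $\rho$, and $\nu(x)=\rho/|x-c|$.

**Definition 1.** A step is *admissible* if

$$X\cap Q=\varnothing,\qquad Q\setminus A\subset\operatorname{int}\overline Q,\qquad (\operatorname{int}\overline Q)\setminus Q\subset X.$$

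Thus the collar surrounds the exposed sides of $T$ and adds only free points to $Q$. This is the form in which the collar conditions are used in the proofs of [1]; compare [6, Definition 2]. As in [1], a sequence of admissible steps for each mode is part of the data defining the controller.

For an even integer $p\ge2$, the R-conjunction is $a\wedge b=a+b-(a^p+b^p)^{1/p}$. Let $\delta$ and $-\gamma$ be the conjunctions of the inward affine edge functions of $\overline Q$ and $Q$, respectively. For a quadrilateral $Q$, the edges at $c$ are paired and the edges at $x_3$ are paired.

Let $\zeta_\mu(t)=e^{-\mu/t}$ for $t>0$, and $\zeta_\mu(t)=0$ otherwise. For positive parameters $\mu,\mu',\epsilon$, define on $X$

$$\sigma_\gamma=\frac{\zeta_\mu(\epsilon-\gamma)}{\zeta_\mu(\epsilon)},\qquad \sigma_\delta=\zeta_{\mu'}\Big(\frac{\delta}{|x-c|}\Big),\qquad \sigma=\frac{\sigma_\gamma\sigma_\delta}{\sigma_\gamma\sigma_\delta+1-\sigma_\gamma},$$

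$$h(x)=x+\sigma(x)\big(\nu(x)-1\big)(x-c).\tag{1}$$

Outside the collar, (1) means $h(x)=x$.

### 4.2 Qualitative Properties of the Map

A unit speed ray $c+te$ that meets $\operatorname{int}\overline Q$ leaves $A$, $Q$ and $\overline Q$ at parameters $a$, $b$ and $\bar b$. For an admissible step, $0<a<b<\bar b$.

**Lemma 1.** For an admissible step, $\sigma$ is smooth on $X$, satisfies $0\le\sigma<1$, and vanishes outside $\operatorname{int}\overline Q$. On each such ray it is nonincreasing on $(b,\bar b)$, with limits $1$ at $b$ and $0$ at $\bar b$.

**Proposition 1.** For an admissible step, $h$ is a $C^\infty$ diffeomorphism from $X$ onto $X\cup(Q\setminus A)$.

*Proofs.* See Appendix A.1.

The map $h^I$ is the composition of all the steps. (The root steps are performed simultaneously in [1], but their collars are disjoint, so the result is the same.) Hence $h^I:X^I\to M^I$ is a diffeomorphism.

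## 5 Reactive Controller

### 5.1 Hybrid Systems Description

An execution starts in mode $I=\varnothing$. In mode $I$ it follows the field $u^I$ defined below. Whenever $x\in S_i$ for some $i\notin I$, all such indices are added to $I$ at once, and $x$ is unchanged.

A transition from $I$ to $J\supsetneq I$ at a positive time therefore occurs on

$$\Sigma^{I,J}=\{x\in\mathcal F:\ x\in\partial S_i\text{ for }i\in J\setminus I,\ \ x\notin S_i\text{ for }i\notin J\}.$$

This set lies in finitely many lines and circles, namely the offsets of polygon edges and vertices. We disregard their finitely many mutual intersections when speaking of tangency, and we count the zero vector as tangent.

**Definition 2.** A point of $\Sigma^{I,J}$ is *grazing* if $u^J$ is tangent to $\Sigma^{I,J}$ there and $u^I$ is not.

For example, there is no grazing where the new field is transverse, or where the discovery leaves the control unchanged.

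### 5.2 The Controller in Each Mode

Fix $I$, and let $2\ell=R_{model}$ be the range of the virtual sensor. For an obstacle $O_j$, put $m_j(y)=\frac12d(y,O_j)$. Let $j$ also range over the sides of $\mathcal F_e$. For a side, $n_j$ is its inward unit normal and $m_j(y)$ is the distance to its line. The local freespace of [1, 7] is

$$\mathcal{LF}(y)=\{q:\ |q-y|\le\ell,\ \ n_j(y)\cdot(q-y)\ge-m_j(y)\text{ for all }j\}.\tag{2}$$

The constraint line of an obstacle bisects the segment from $y$ to the nearest point of that obstacle. With a gain $k>0$, the control is

$$v(y)=\Pi_{\mathcal{LF}(y)}(y_d)-y,\qquad u^I=k\,(Dh^I)^{-1}\,(v\circ h^I).$$

Thus $h^I$ conjugates $\dot x=u^I(x)$ to

$$\dot y=k\,v(y).\tag{3}$$

The next three results are stated under Assumptions 1 and 2.

**Lemma 2.** The field $v$ is continuous on $M^I$. It is piecewise smooth, in the sense that it is pieced together from finitely many algebraic expressions in $y$, $m_j(y)$ and $n_j(y)$. Solutions of (3) are unique in both time directions and form a locally Lipschitz local flow.

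**Lemma 3.** There are finitely many stationary points. The solutions of (3) that converge to any one of them lie on a single orbit.

**Proposition 2.** Every solution of (3) exists and stays in $M^I$ for all $t\ge0$. It converges to $y_d$ unless it lies on one of finitely many orbits.

*Proofs.* See Appendix A.2.

### 5.3 Qualitative Properties of the Hybrid Controller

**Lemma 4.** Let $f$ be a continuous field on an open planar set, generating a locally Lipschitz local flow. Let $Z$ be a subset of its domain that lies on a line or circle $\Sigma$.

1. If $f$ is tangent to $\Sigma$ at almost every point of $Z$, with respect to length, then the orbits through $Z$ form a null set.
2. If some null set contains an initial arc of the forward orbit of each point of $Z$, then $f$ is tangent to $\Sigma$ at almost every point of $Z$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let each $h^I$ be built from admissible steps. Then the fully actuated system has the following properties.

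- **(a)** From every $x\in\mathcal F$ there is exactly one execution, in both state and mode. It exists and remains in $\mathcal F$ for all $t\ge0$. It has at most $N$ transitions, at distinct times, and between them follows a locally Lipschitz, piecewise smooth flow.
- **(b)** For almost every $x\in\mathcal F$, the execution converges to $x_d$ or makes a transition at a grazing point.
- **(c)** If the set of grazing points has zero length, the execution converges to $x_d$ for almost every $x\in\mathcal F$.

The condition in (c) can be traded for an arbitrarily small perturbation of the detection thresholds.

**Corollary 1.** Keep the hypotheses and the fields of Theorem 1, but give each $S_i$ its own range $R_i$. For almost every $(R_1,\dots,R_N)$ satisfying Assumption 1, the execution converges to $x_d$ for almost every $x\in\mathcal F$.

*Proofs.* See Appendix A.3.

## 6 Counterexamples

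### 6.1 Fully Actuated Robots

**Proposition 3.** There is an environment satisfying Assumptions 1–4 of [1], with admissible steps, in which a nonempty open set of initial placements fails to converge to the goal.

In the example, a straight part of a sensing boundary lies on the exceptional orbit of the next mode.

### 6.2 Differential Drive Robots

Let $e=(\cos\psi,\sin\psi)$ be the heading. Let $H_\parallel$ be the line through $x$ along $e$, and $H_G$ the line through $x$ and $x_d$. With no familiar obstacles, the differential drive law of [1] is

$$\dot x=k_v\big(\Pi_{\mathcal{LF}(x)\cap H_\parallel}(x_d)-x\big),\qquad \dot\psi=k_\omega\arctan\frac{e\times w}{e\cdot w},\tag{4}$$

where $2w=v(x)+\Pi_{\mathcal{LF}(x)\cap H_G}(x_d)-x$. Arbitrary positive gains are allowed in [1].

**Proposition 4.** If $k_v>4k_\omega$, there is an environment with a single disk obstacle in which (4) fails to reach the goal from a nonempty open set of initial states.

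This does not apply to the equal gains used in the experiments of [1].

*Proofs.* See Appendix A.4.

## 7 Conclusion and Future Work

Under the stated assumptions, the fully actuated planner is always safe, and grazing is its only possible cause of failure on a set of positive area. Two questions remain. We do not know whether Corollary 1 holds for almost every *common* range $R$. We also have not determined the gains for which the differential drive law converges almost globally.

## Appendix A: Proofs

### A.1 Proofs of Results in Section 4

**Proof of Lemma 1.** The operation $a\wedge b=a+b-\|(a,b)\|_p$ is concave and nondecreasing in each argument. Hence $\delta$ is concave and $\gamma$ is convex. Moreover, $a\wedge b$ is at most $\min(a,b)$, has the same sign, and is smooth away from $(0,0)$.

The two arguments of a conjunction in $\gamma$ vanish together only on $Q$. So $\gamma$ is smooth and positive on $X$, and $\sigma_\gamma<1$ there. In $\operatorname{int}\overline Q$, every argument occurring in $\delta$ is at least $\delta>0$, so each derivative of $\delta$ grows at most like a power of $1/\delta$. The exponential in $\zeta_{\mu'}$ dominates these powers. Therefore $\sigma_\delta$ is smooth on $X$ and zero outside $\operatorname{int}\overline Q$. This gives the first assertion.

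Along the ray, $\gamma$ is convex with $\gamma(0)\le0=\gamma(b)$, so it is nondecreasing for $t\ge b$. Also $\delta$ is concave with $\delta(0)\ge0$, so $\delta(t)/t$ is nonincreasing. Thus $\sigma_\gamma$ and $\sigma_\delta$ are nonincreasing, and so is

$$\frac{\sigma}{1-\sigma}=\sigma_\delta\,\frac{\sigma_\gamma}{1-\sigma_\gamma}.$$

At $b$ we have $\sigma_\gamma=1$ and $\sigma_\delta>0$. At $\bar b$ we have $\sigma_\gamma<1$ and $\sigma_\delta=0$. The limits follow. ∎

**Proof of Proposition 1.** The factor $\nu$ is smooth near $\overline Q\setminus\{c\}$, so $h$ is smooth. On a ray meeting $\operatorname{int}\overline Q$, both kinds of step have $\nu=a/t$. Hence $h(c+te)=c+f(t)e$, where

$$f=a+(1-\sigma)(t-a),\qquad f'=1-\sigma-\sigma'(t-a)>0.$$

By Lemma 1, $f$ maps $(b,\bar b)$ bijectively onto $(a,\bar b)$. So $h$ maps $(\operatorname{int}\overline Q)\setminus Q$ bijectively onto $(\operatorname{int}\overline Q)\setminus A$. In polar coordinates its derivative is triangular, with diagonal entries $f'$ and $1$.

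On the rest of $X$, the switch has its minimum value $0$, so $h(x)=x$ and $Dh=\mathrm{Id}$. Thus $h$ is a bijective local diffeomorphism onto $X\cup(Q\setminus A)$. ∎

### A.2 Proofs of Results in Section 5.2

Place the origin at $y_d$. Then $q(y)=y+v(y)$ is the point of $\mathcal{LF}(y)$ of least norm.

**Proof of Lemma 2.** Let $y_i\to y$ in $M^I$. Every limit point of $q(y_i)$ lies in $\mathcal{LF}(y)$. For $0\le\tau<1$, the point $y+\tau v(y)$ satisfies (2) strictly, so it lies in $\mathcal{LF}(y_i)$ for large $i$. Every limit point therefore has least norm, and $q$ is continuous.

The point $q(y)$ is $0$, or the projection of $0$ onto one constraint set in (2), or a common point of two constraint boundaries. Near a given $y_0$, only constraints active at $q(y_0)$ can occur. Projections onto single constraint sets are locally Lipschitz in $y$.

Two lines active at $q(y_0)$ cannot coincide. Otherwise one of them belongs to an obstacle, and the mirror image of $y_0$ in it lies both in that obstacle and either in a second one or outside $\mathcal F_e$. So active lines cross transversally, and their intersection is locally Lipschitz in $y$. Finally, line $j$ meets the circle at

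$$y-m_jn_j\pm\sqrt{\max(\ell^2-m_j^2,0)}\;n_j^\perp,\tag{5}$$

which is Lipschitz near $y_0$ unless $m_j(y_0)=\ell$. These are the finitely many expressions in the statement.

On a segment, a continuous selection from finitely many $L$-Lipschitz maps is $L$-Lipschitz (compare [13]). Indeed, near any point it uses only maps that agree with it at that point. Hence $v$ is Lipschitz near $y_0$, and Picard–Lindelöf applies, unless an active line has $m_j(y_0)=\ell$.

In that case the line is tangent to the circle at $q(y_0)$. So $j$ is unique and $v(y_0)=-\ell n_j(y_0)$. Since $\nabla m_j$ equals $n_j$ or $n_j/2$, the rate $\dot m_j$ is negative and bounded away from zero near $y_0$.

Use local coordinates $(m_j,\xi)$, with $\xi$ a linear coordinate orthogonal to $n_j(y_0)$. The root in (5) depends on $m_j$ alone. Every candidate, and hence $v$, is therefore Lipschitz in $\xi$, uniformly in $m_j$. With $m_j$ as independent variable, Picard–Lindelöf gives unique solutions $(\xi,t)$ that depend Lipschitz continuously on their initial data. Since $|dt/dm_j|$ is bounded away from $0$ and $\infty$, the same holds with $t$ as independent variable. ∎

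**Proof of Lemma 3.** Let $s$ be stationary, and drop the obstacle index. Choose axes with $s=(s_1,0)$ and $p(s)=(L,0)$, where $0<L<s_1$. We claim that near $s$

$$\operatorname{sign}\big(y\times n(y)\big)=\operatorname{sign}y_2.\tag{6}$$

Slide $y$ along its normal ray to the point $y'=(s_1,\eta)$. This changes neither $p$ nor $n$. Distinct normal rays do not meet outside $K$, and the axis beyond $p(s)$ is one of them. So $\eta$ has the sign of $y_2$. Now $y\times n=p\times n$ is a positive multiple of

$$p(y')\times y'=\big(L-s_1\,\partial_2p_2(s)\big)\eta+o(\eta).$$

The coefficient is positive by Assumption 2, which proves (6).

Every stationary point satisfies $y\times n=0$, so (6) shows that $s$ is isolated. The stationary points form a compact set, and so they are finite in number.

The projection of $0$ onto this obstacle's half-plane in (2) is $\lambda n$, where $\lambda=n\cdot y-m>0$ near $s$. As $y\to s$, we have $\lambda n-y\to0$, while the other $m_j$ stay bounded away from zero. Hence $v=\lambda n-y$ in $M^I$ near $s$. The polar angle $\theta$ of $y$ then obeys

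$$\dot\theta=k\lambda\,\frac{y\times n(y)}{|y|^2}.$$

By (6), $|\theta|$ is nondecreasing near $s$. A solution tending to $s$ has $\theta\to0$, so it eventually lies on the axis. Just beyond $s$ the axis is part of a single orbit, because $v=-mn\ne0$ there. ∎

**Proof of Proposition 2.** By (2), $\dot m_j\ge-km_j$ for every $j$. On bounded time intervals a solution therefore stays in a compact subset of $M^I$, so it exists for all $t\ge0$.

Since $y\in\mathcal{LF}(y)$, the projection inequality gives $(y+v)\cdot v\le0$. Thus

$$\frac{d}{dt}|y|^2\le-2k|v|^2,\qquad\text{so}\qquad\int_0^\infty|v|^2\,dt<\infty.\tag{7}$$

Let $z\ne0$ be a nonstationary point of the closure of $M^I$. We show that $|v|$ is bounded away from zero near $z$. Fix a sufficiently small $\tau>0$, and take $y\in M^I$ near $z$.

- If $z$ lies on no $O_j$, then $(1-\tau)y\in\mathcal{LF}(y)$, by convexity of $\mathcal F_e$.
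- If $z\in\partial O_j$, put $e=n_j(z)-z/|z|$. Then $n_j(z)\cdot e>0$ and $z\cdot e<0$, and $y+\tau e\in\mathcal{LF}(y)$.

In both cases this point has norm at most $|y|-c_0$, for a constant $c_0>0$. Hence $|v(y)|\ge|y|-|q(y)|\ge c_0$.

The speed is at most $k\ell$. A solution accumulating at $z$ would therefore spend infinite time where $|v|\ge c_0$, contrary to (7). So the limit set of a solution consists only of stationary points or $0$. It is nonempty and connected, hence a single point. Lemma 3 finishes the proof. ∎

### A.3 Proofs of Results in Section 5.3

We use the area formula [14, Chapter 3]. A locally Lipschitz map $\Psi$ from an open subset of $\mathbb R^2$ to $\mathbb R^2$ is differentiable almost everywhere, and for measurable $E$,

$$\int_E|\det D\Psi|=\int_{\mathbb R^2}\#\big(E\cap\Psi^{-1}(x)\big)\,dx.$$

In particular, $\Psi(E)$ is null exactly when $\det D\Psi=0$ almost everywhere on $E$.

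**Proof of Lemma 4.** Let $\Phi_t$ be the flow, and put $\Psi(t,z)=\Phi_t(z)$ for $z\in\Sigma$. At $(0,z)$ its derivative has as columns $f(z)$ and the unit tangent of $\Sigma$. Also $\Psi(t+\tau,z')=\Phi_t(\Psi(\tau,z'))$, and $\Phi_t$ is locally bi-Lipschitz. So wherever $D\Psi(t,z)$ exists, it is singular exactly when $f(z)$ is tangent to $\Sigma$. Part 1 follows from the area formula.

For part 2, enlarge the null set to a Borel null set $B$. By the area formula, the pairs $(t,z)$ with $\Psi(t,z)\in B$ and $f(z)$ transverse form a null set. By Fubini's theorem, the orbit of almost every transverse point spends zero time in $B$. Such a point is not in $Z$. ∎

**Proof of Theorem 1.** Through $h^I$, Lemma 2 and Proposition 2 apply to $u^I$ on $X^I$.

(a) After the initial transition, if there is one, and after every later transition, the state lies in the open set

$$U^I=X^I\setminus\bigcup_{i\notin I}S_i=\mathcal F\setminus\bigcup_{i\notin I}S_i,$$

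where $I$ is the current mode. It follows the unique solution in $X^I$, either forever or until a first, positive, time at which it meets $\bigcup_{i\notin I}S_i$. Up to and including that time it avoids the undiscovered obstacles, since $P_i\subset\operatorname{int}S_i$. The next mode is uniquely determined and strictly larger. This can happen at most $N$ times.

(c) Let $B^I\subset U^I$ be the set of points from which the execution, continued in mode $I$, does not converge to $x_d$. We show that $B^I$ is null by downward induction on $I$. This suffices, since every failing initial placement lies in some $B^I$.

The points of $B^I$ with no further transition lie on finitely many $C^1$ orbits, by Proposition 2, and so form a null set. Every other point of $B^I$ lies on a $u^I$-orbit through

$$Z=\Sigma^{I,J}\cap B^J\qquad\text{for some }J\supsetneq I.$$

The set $B^J$ is null by induction. It contains an initial arc of the $u^J$-orbit of each of its points, because $U^J$ is open. Apply Lemma 4 on each line and circle carrying $\Sigma^{I,J}$. By part 2, $u^J$ is tangent at almost every point of $Z$. Almost no point of $Z$ is grazing, so $u^I$ is also tangent at almost every point of $Z$. By part 1, the $u^I$-orbits through $Z$ form a null set.

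(b) Repeat the induction, counting in $B^I$ only failing executions with no grazing transition. Then $Z$ can be restricted to its non-grazing points, and the argument is unchanged. ∎

**Proof of Corollary 1.** Use the same induction, now claiming that $B^I$ is null for almost every vector of ranges. Failure is a Borel condition on the initial point and the ranges, since first hitting times of closed sets are Borel.

For $i\in J\setminus I$, the set $B^J$ does not depend on $R_i$. If it is null, Fubini's theorem in Cartesian and polar coordinates shows that it meets the lines and circles carrying $\partial S_i$ in zero length, for almost every $R_i$. Thus $Z$ has zero length for almost every vector of ranges, and part 1 of Lemma 4 applies. ∎

### A.4 Proofs of Results in Section 6

**Proof of Proposition 3.** Take $\mathcal F_e=[-100,100]^2$, $r=0.01$, $R_{model}=1$ and

$$P_1=\big([-9,0]\times[0,9]\big)\cup\big([0,40]\times[0,0.1]\big).$$

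Obtain $\tilde P_1$ by moving each side inward by $r$. As in [1], use the largest of the four triangles of a triangulation as root, with its barycenter as center. This triangle has area at least $85/4$, so it has a vertex at height $9$ and lies in the square. Its barycenter has height between $3$ and $6.1$.

Choose $\rho\le1/2$ and admissible collars within distance $1/2$ of $P_1$. Such collars arise by moving each leaf's apex slightly outward and slightly enlarging the root.

The homeomorphism $h^{\{1\}}$ moves points only within these collars, so it sends points approaching $\partial P_1$ toward the model circle. Choose $x_d$ just below the bottom edge. Then $x_d$ has negative height, while $y_d=h^{\{1\}}(x_d)$ has negative abscissa and height $H\in(2,7)$. A small change of $x_d$ ensures that the stationary point on the model circle is not the image of a corner.

Let the unknown obstacle be a disk whose dilation $C$ has center $(10,H)$ and radius $1/2$. Set $R=H-0.09$. All assumptions of [1] hold.

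Near $(30,H)$, the region $S_1$ is the half-plane below the horizontal line $\Lambda$ of height $H$. In mode $\varnothing$, the control there points straight at $x_d$. So an open set of placements just above $\Lambda$ reaches $\Lambda$ near $(30,H)$ and switches to mode $\{1\}$.

On $\Lambda$, between $C$ and abscissa $31$, the map $h^{\{1\}}$ is the identity. The walls and the model disk are out of range. The cell $\mathcal{LF}$ is symmetric about $\Lambda$ and $y_d\in\Lambda$, so $v$ points left along $\Lambda$. By uniqueness and safety, these executions remain forever on $\Lambda$, to the right of $C$. ∎

**Proof of Proposition 4.** Put $x_d=0$. Let the dilated obstacle be the unit disk centered at $(3,0)$, with the walls far away. Let $d$ be the distance to it, $n$ the outward normal, and $\tau$ the rotation of $n$ by $\pi/2$. On a small disk $U$ about the boundary point $(3,1)$, we have $n\cdot x\ge\frac12$ and $-\tau\cdot x\ge\frac12$.

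In $U$, the optimality condition for $v$ is $(1+\lambda_2)v=-x+\lambda_1n$, with $\lambda_1,\lambda_2\ge0$. Either $\lambda_1=0$ or $n\cdot v=-d/2$. So $v$ lies in the open quadrant spanned by $\tau$ and $-n$. The other summand of $2w$ is a positive multiple of $-x$ and lies there too. Thus $w$ makes an angle $\beta\in(0,\pi/2)$ with $\tau$.

Write $e=\tau\cos\alpha-n\sin\alpha$ and $\kappa=d/\alpha^2$. Consider the open set of states with

$$x\in U,\qquad 0<\alpha<\frac\pi2,\qquad 0<\sqrt d<\min\Big(\ell,\frac12\Big),\qquad \kappa<\frac12-\frac{2k_\omega}{k_v}.\tag{8}$$

It is nonempty because $k_v>4k_\omega$.

The heading ray meets the obstacle's constraint line at distance $d/(2\sin\alpha)\le\sqrt d$. This is less than both $\ell$ and $-x\cdot e$. So (4) gives

$$|\dot x|=\frac{k_vd}{2\sin\alpha},\qquad \dot d=-\frac{k_v}2d,\qquad \dot\alpha=k_\omega(\beta-\alpha)-\frac{k_vd}{2(1+d)\tan\alpha}.$$

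It follows that

$$\frac{\dot\kappa}{\kappa}\le-\frac{k_v}2+2k_\omega+k_v\kappa<0.$$

Hence $d$ and $\kappa$ decrease. The angle $\alpha$ cannot reach $0$, since $\alpha^2>d>0$. It cannot reach $\pi/2$, since $\dot\alpha<0$ there. While (8) holds, the distance traveled is at most

$$k_v\int_0^\infty\sqrt{d(0)}\,e^{-k_vt/4}\,dt=4\sqrt{d(0)}.$$

Every state in (8) with $x$ close enough to $(3,1)$ therefore stays in $U$ forever, and does not converge to the goal. ∎
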